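# Column Generation and Cutting Planes Converge Linearly on Bounded Lipschitz Separable Convex Programs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A separable convex program is commonly solved by making each term piecewise linear, solving the resulting linear program, and adding breakpoints or tangents. We determine the worst-case number of linear programs that this procedure needs when every term is refined at each iteration and nothing is discarded. For linear constraints and Lipschitz terms on bounded intervals, the gap between its upper and lower bounds exceeds ε in at most 23 Σ log₂(1 + Sᵢ/ε) iterations. Here Sᵢ is the length of the i-th interval times the range of slopes of the i-th term. The bound holds for every constraint matrix and every choice among optimal solutions, and it is attained up to a constant factor.

Similar upper bounds are proved for grid refinement with separable convex constraints, given a strictly feasible starting point, and for Kelley's method on bounded programs built from three-dimensional cones. In the conic case an ε-feasible solution is recovered as a convex combination of the iterates. All bounds count linear programs solved in exact arithmetic.

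## 1. Introduction

Consider the separable convex program

$$
\min\ \sum_{i=1}^n f_i(x_i)+c^Tz\qquad\text{s.t.}\quad Ax+Dz=b,\quad z\ge 0,\quad \ell\le x\le u. \tag{1.1}
$$

Meyer [11] showed that, for totally unimodular constraints with integer data, the integer version of such a problem is a single linear program (LP) with one column for each integer point of each interval. Since this LP can be very large, he generated its columns as needed and proved finite termination. His rule adds the integer neighbors of the current solution, so it may take as many steps as the intervals are long. It needs about U/2 LPs to minimize (x − U/2)² from the breakpoints 0 and U.

The two standard refinement rules are not local in this way. *Column generation*, or grid refinement [4, 18], adds for each term the breakpoint of least reduced cost. The *cutting-plane method* [9] adds for each term a tangent at the current solution. Bertsekas and Yu [2] prove convergence for a scheme that contains both. For general convex functions, Kelley's method can take a number of iterations exponential in the dimension [12, §3.3]. Its theory therefore rests on stabilization, as in [6], or on smoothness and strong convexity, as in [19].

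Approximating each term separately has long been observed to help. There are examples in which it saves exponentially many cuts [7, 16], and mixed-integer convex solvers rely on it [10]. To our knowledge, however, no iteration bound polynomial in n and log(1/ε) was known for either rule.

We prove such bounds for the rules as they stand. Throughout, variables are bounded, the nonlinear terms are Lipschitz, and all columns and cuts are kept.

- For (1.1), both rules need at most a constant times Σ log(1 + Sᵢ/ε) LPs, whatever the matrices A and D may be (Section 2). No smaller order is possible (Section 3).
- With separable convex constraints and a strictly feasible starting point, grid refinement reaches accuracy ε with logarithmically many LPs per nonlinear term (Section 4).
- On programs built from n three-dimensional cones, O(n log(1/ε)) iterations of Kelley's method and one further LP give an ε-feasible point whose objective value is at most the optimum (Section 5). This covers second-order, exponential and power cone programs in their disaggregated forms.

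Polynomial methods for separable programs are known. They include the scaling method of Hochbaum and Shanthikumar [8], whose bound involves the subdeterminants of the matrix, the descent method of Chubanov [3], and the method of Dong et al. [5], which uses nearly linearly many subgradients. We do not claim a better running time or evaluation count than these. Our result is that the classical methods need no such devices.

The proofs charge each iteration to a term that is poorly approximated near the optimum. The number of charges to one term is bounded by following the product of a function value and a slope. That product is due to Radzik [13], who used it to analyze Newton's method in one variable. For related one-dimensional approximation results see Rote [15].

## 2. A Bound on the Number of Linear Programs

We make the following hypotheses.

(A) Each fᵢ is convex and Lipschitz on [ℓᵢ, uᵢ], where ℓᵢ < uᵢ are finite.

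(B) Problem (1.1) has an optimal solution. Its value is denoted by v*.

Let αᵢ and βᵢ be the one-sided derivatives of fᵢ at ℓᵢ and uᵢ, and put

$$
S_i=(u_i-\ell_i)(\beta_i-\alpha_i). \tag{2.1}
$$

A *tangent* of fᵢ is a supporting line whose slope lies in [αᵢ, βᵢ]. All logarithms are to base 2, and v⁺ means max(v, 0).

Each term has a finite set Rᵢ of breakpoints containing ℓᵢ and uᵢ, and is declared once and for all to be of one of two kinds. For a *tangent term*, the approximation $\hat f_i$ is the maximum of tangents taken at the points of Rᵢ. For a *chord term*, it is the linear interpolant of fᵢ on Rᵢ. The *master* is the LP obtained from (1.1) by replacing each fᵢ with $\hat f_i$. The procedure repeats three steps.

(2.2) Find any optimal solution (x, z) of the master and any optimal multiplier ρ for its equations Ax + Dz = b. Put y = Aᵀρ, so that xᵢ minimizes $\hat f_i(\xi)-y_i\xi$ on [ℓᵢ, uᵢ].

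(2.3) For a tangent term put pᵢ = xᵢ and $e_i=f_i(x_i)-\hat f_i(x_i)$. For a chord term let pᵢ be any minimizer of fᵢ(ξ) − yᵢξ on [ℓᵢ, uᵢ], and put $e_i=[\hat f_i(x_i)-y_ix_i]-[f_i(p_i)-y_ip_i]$.

(2.4) Add pᵢ to Rᵢ for every i.

With tangent terms only, this is the cutting-plane method. With chord terms only, it is column generation in the λ-formulation, and −eᵢ is the least reduced cost of term i.

The errors eᵢ are nonnegative. The master value plus the errors of the tangent terms is at least the objective value of the feasible point (x, z). The master value minus the errors of the chord terms is at most the Lagrangian bound given by ρ, and hence at most v*. Thus the *gap* Σeᵢ is a computed bound on the suboptimality of (x, z).

We begin with a fact about one function.

**Lemma 2.1.** Let φ be convex on an interval of length a, and let φ ≥ 0 at the points ξ₁, …, ξ_N. Let τₜ be a supporting line of φ at ξₜ, with slope at most σ in absolute value, and let aσ ≤ S. Suppose that 0 < θ < 1, η > 0, and

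$$
\varphi(\xi_t)-\tau_r(\xi_t)\ \ge\ \theta\varphi(\xi_t)+\eta\qquad\text{whenever } r<t. \tag{2.5}
$$

Then $N\le 4+2\theta^{-1/2}\log(1+S/\eta)$.

**Proof.** The points are distinct by (2.5). By reflection, it suffices to show that at most $2+\theta^{-1/2}\log(1+S/\eta)$ of the lines have nonnegative slope. Consider only these lines and sort their points from left to right.

Take two consecutive points, at distance d. Let G ≤ G′ be the values of φ + η/θ at them, and let s ≤ s′ be the slopes. Put κ = G/G′. Convexity gives sd ≤ G′ − G ≤ s′d. We claim that

$$
s'd\ge\eta\qquad\text{and}\qquad G's'\ge(1+\sqrt\theta)^2\,Gs. \tag{2.6}
$$

Suppose that the left point has the smaller index. Then (2.5) reads G′ − G − sd ≥ θG′. Hence s′d ≥ G′ − G ≥ θG′ ≥ η, and

$$
\frac{Gs}{G's'}\le\kappa\Big(1-\frac{\theta}{1-\kappa}\Big)=1+\theta-(1-\kappa)-\frac\theta{1-\kappa}\le(1-\sqrt\theta)^2\le(1+\sqrt\theta)^{-2}.
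$$

Suppose that the right point has the smaller index. Then (2.5) reads s′d ≥ G′ − G + θG, which is at least θG′ ≥ η. If s = 0 the claim follows. Otherwise κ < 1, and the Cauchy–Schwarz inequality gives

$$
\frac{G's'}{Gs}\ge\frac1\kappa+\frac\theta{1-\kappa}\ge(1+\sqrt\theta)^2 .
$$

This proves (2.6).

Let there be M ≥ 2 sorted points. At the second, the slope is at least η/a and the value of φ + η/θ is at least η. From there to the last point, the slope grows by a factor of at most S/η and the value by a factor of at most 1 + S/η. Therefore $(1+\sqrt\theta)^{2(M-2)}\le(1+S/\eta)^2$. Since log(1 + √θ) ≥ √θ, the bound follows. □

The next lemma sums such bounds over all scales.

**Lemma 2.2.** Let v₁, v₂, … be numbers not exceeding 2S. Suppose that, for every δ > 0, at most K(4 + 2√2 log(1 + 2S/δ)) of them are at least δ. Then for every ε > 0,

$$
\sum_t\min(v_t^+,\varepsilon)\le 23K\varepsilon\log(1+S/\varepsilon).
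$$

**Proof.** We may assume S > 0. The given count is at most K(7 + 3 log(1 + S/δ)), and the sum is the integral of the true count over 0 < δ ≤ ε′ = min(ε, 2S). Now

$$
\int_0^{\varepsilon'}\log(1+S/\delta)\,d\delta=\varepsilon'\log(1+S/\varepsilon')+S\log(1+\varepsilon'/S)\le\varepsilon\log(1+S/\varepsilon)+\varepsilon'/\ln 2 .
$$

By concavity of the logarithm, ε′ ≤ ε log(1 + S/ε)/log(3/2). Finally, 3 + (7 + 3/ln 2)/log(3/2) < 23. □

The constraints of (1.1) enter the analysis only through the following lemma.

**Lemma 2.3.** Under (A) and (B) there are convex functions φᵢ ≥ 0, independent of the iteration, on intervals of lengths aᵢ, with the following properties. Each iteration determines for each i a point ξᵢ and a supporting line τᵢ of φᵢ at ξᵢ, with slope at most σᵢ in absolute value, where aᵢσᵢ = Sᵢ. Moreover:

(i) eᵢ ≤ Sᵢ;

(ii) eᵢ ≤ φᵢ(ξᵢ) − τ(ξᵢ) for the line τ of every earlier iteration at which term i was refined;

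(iii) Σφᵢ(ξᵢ) ≤ Σeᵢ.

**Proof.** Fix an optimal solution (x\*, z\*) of (1.1). The fᵢ extend to finite convex functions and the constraints are polyhedral, so there is a Lagrange multiplier ρ\* [14, Theorem 28.2]. Put y\* = Aᵀρ\*. Then xᵢ\* minimizes fᵢ(ξ) − yᵢ\*ξ on [ℓᵢ, uᵢ].

The vectors r = c − Dᵀρ and r\* = c − Dᵀρ\* are nonnegative and complementary to z and z\* respectively. Hence

$$
\sum_i(x_i-x_i^*)(y_i-y_i^*)=(r-r^*)^T(z-z^*)=-r^Tz^*-(r^*)^Tz\le0. \tag{2.7}
$$

We may assume that yᵢ and yᵢ\* lie in [αᵢ, βᵢ]. Indeed, if yᵢ < αᵢ then xᵢ = pᵢ = ℓᵢ. Raising yᵢ to αᵢ preserves the minimizing properties in (2.2) and (2.3), leaves eᵢ unchanged, and does not increase the i-th product in (2.7). The same reasoning applies above βᵢ, and to yᵢ\*.

Now translate each variable so that xᵢ\* = 0, and subtract the line fᵢ(0) + yᵢ\*ξ from fᵢ and $\hat f_i$. This shifts all slopes, including yᵢ, by −yᵢ\*, and leaves eᵢ unchanged. Afterwards fᵢ ≥ 0 = fᵢ(0), and Σxᵢyᵢ ≤ 0.

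For a function F on [ℓᵢ, uᵢ], let $F^*(y)=\max_\xi(y\xi-F(\xi))$ be its conjugate. Then $f_i^*\ge0$, and (2.2) gives $\hat f_i(x_i)+\hat f_i^*(y_i)=x_iy_i$.

For a tangent term, take φᵢ = fᵢ and ξᵢ = xᵢ, and let τᵢ be the new tangent. Property (ii) is immediate. Property (i) holds because any tangent is within Sᵢ of fᵢ on the whole interval. Since $\hat f_i^*\ge f_i^*\ge0$,

$$
e_i=f_i(x_i)+\hat f_i^*(y_i)-x_iy_i\ge\varphi_i(\xi_i)-x_iy_i .
$$

For a chord term, take $\varphi_i=f_i^*$ on [αᵢ, βᵢ], with ξᵢ = yᵢ and τᵢ(y) = ypᵢ − fᵢ(pᵢ). This line supports φᵢ at yᵢ, and its slope is at most uᵢ − ℓᵢ in absolute value. We have

$$
e_i=f_i^*(y_i)-\hat f_i^*(y_i),\qquad \hat f_i^*(y)=\max_{p\in R_i}\,(yp-f_i(p)).
$$

This gives (ii), and taking p = ℓᵢ gives (i). Since $\hat f_i\ge f_i\ge0$,

$$
e_i=f_i^*(y_i)+\hat f_i(x_i)-x_iy_i\ge\varphi_i(\xi_i)-x_iy_i .
$$

Summing over all terms and using Σxᵢyᵢ ≤ 0 proves (iii). □

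**Theorem 2.4.** Assume (A) and (B), and let ε > 0.

(a) In any run of (2.2)–(2.4), the number of iterations whose gap exceeds ε is at most

$$
23\sum_{i=1}^n\log(1+S_i/\varepsilon).
$$

(b) If step (2.4) refines only one term, chosen with the largest eᵢ, this number is at most

$$
6\sqrt n\sum_{i=1}^n\log(1+2nS_i/\varepsilon).
$$

**Proof.** (a) At each iteration put vᵢ = 2eᵢ − φᵢ(ξᵢ). Then vᵢ ≤ 2Sᵢ by (i), and Σvᵢ ≥ Σeᵢ by (iii).

Fix i and δ > 0. By (ii), the iterations with vᵢ ≥ δ satisfy (2.5) with θ = 1/2 and η = δ/2. Lemma 2.1 therefore supplies the hypothesis of Lemma 2.2 with K = 1. Hence the sum of min(vᵢ⁺, ε) over all iterations is at most 23ε log(1 + Sᵢ/ε). On the other hand, every iteration with gap greater than ε has Σᵢ min(vᵢ⁺, ε) ≥ ε. Summing over i gives the result.

(b) Suppose that term i is chosen at an iteration with gap greater than ε. Then neᵢ > ε, and neᵢ ≥ φᵢ(ξᵢ) by (iii). These iterations satisfy (2.5) with θ = 1/(2n) and η = ε/(2n), so there are at most 4 + 2√(2n) log(1 + 2nSᵢ/ε) of them.

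If there is at least one, then Sᵢ > ε/n by (i). The logarithm then exceeds log 3, and the count is at most 6√n log(1 + 2nSᵢ/ε). □

With S = ΣSᵢ, the bound in (a) is at most 23n log(1 + S/(nε)). It is also at most 34S/ε, regardless of n.

For integer programs the procedure is exact.

**Corollary 2.5.** Consider the problem of minimizing Σfᵢ(xᵢ) over the integer points with Ax = b and ℓ ≤ x ≤ u. Suppose that it is feasible, that A is totally unimodular, that b and 0 ≤ ℓ < u are integer, and that the fᵢ are convex with integer values at the integers. Replace each fᵢ by its interpolant on the integers, and run column generation with integer breakpoints and basic master solutions. Then an optimal solution is found and certified within 1 + 23 Σ log(1 + 2Sᵢ) LPs.

**Proof.** An integer pᵢ can always be chosen in (2.3). Meyer [11, Theorem 3.1] shows that x is integer at every extreme point of the λ-formulation with all integer breakpoints. The feasible set of a master is a face of that polyhedron, so every iterate x is integer. An iterate with gap at most 1/2 is therefore optimal. Apply Theorem 2.4(a). □

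## 3. Sharpness of the Bound

One might hope that refining all n terms at once removes the sum over i from Theorem 2.4(a). It does not, even if the master solutions are unique.

**Theorem 3.1.** Let n and k be positive integers, and put ε = n. There is an instance satisfying (A) and (B), with Sᵢ = 64nk4ᵏ for all i, on which the cutting-plane method started from Rᵢ = {ℓᵢ, uᵢ} behaves as follows. Each of the first nk masters has a unique solution, and its value is less than v\* − ε. Here

$$
nk\ \ge\ \tfrac19\sum_i\log(1+S_i/\varepsilon).
$$

There is also an instance, with no larger Sᵢ, on which the first nk masters of column generation, started in the same way, have values greater than v\* + ε.

**Proof.** Put h = 1/(8k). Define

$$
a_j=1-(j+1)h,\quad \sigma_j=(8n/h)\,4^{k-j}\quad(0\le j<k),\qquad a_k=h/(4n),\quad\sigma_k=8n .
$$

Let Lⱼ(ξ) = −ξ + σⱼ(ξ − aⱼ), and let f be the maximum of −ξ and L₀, …, L_k.

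Since r < 4^{r−1} for integers r ≥ 2, the unique largest of these lines is L₀ at ξ = 1, and is L_{j+1} at ξ = aⱼ for 0 ≤ j < k. At ξ = 0 it is −ξ. The slopes of f on [0, 1] range from −1 to σ₀ − 1, so Sᵢ = σ₀ = 64nk4ᵏ.

The instance, with slack variables omitted, is

$$
\min\sum_{l=1}^n\big(f(x_l)+2l\,z_l\big)\quad\text{s.t.}\quad x_l\le z_l\le2x_l,\quad 0\le x_l\le1,\quad\sum_l z_l=1. \tag{3.1}
$$

Initially every term has the tangents −ξ and L₀. Suppose that at some iteration, for some i and some j < k:

- the terms l < i have L_k among their tangents;
- term i has exactly the tangents −ξ, L₀, …, Lⱼ;
- the terms l > i have only their initial tangents.

Dualize the last equation of (3.1) with multiplier 2i. The master then separates into the problems of minimizing $\hat f_l(x_l)+2(l-i)z_l$.

For l < i, the best z_l is 2x_l. The resulting function of x_l decreases up to a_k, and afterwards has slope at least 8n − 1 − 4(i − l) > 0. So the unique minimizer is (a_k, 2a_k).

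For l > i, the function is at least −x_l + 2z_l, so the unique minimizer is (0, 0).

For l = i, the minimizers have xᵢ = aⱼ, with any zᵢ in [aⱼ, 2aⱼ]. This interval contains 1 − 2(i − 1)a_k, which is the value required by the equation.

We have thus found the unique solution of the master. The iteration adds L_{j+1} to term i and nothing to the later terms. By induction, each term occupies k consecutive iterations.

Each of these nk master values is at most 2n. Every feasible point has Σx_l ≥ 1/2, so the inequality f ≥ L_k gives

$$
v^*\ge(8n-1)/2-8n^2a_k+2>3n .
$$

Also log(1 + 64k4ᵏ) ≤ 9k. This proves the first assertion.

For the second, write (3.1) as min g(x) + Σf(xᵢ), where g is polyhedral with domain in [0, 1]ⁿ. Its Fenchel dual is

$$
\min\ g^*(-y)+\sum_i f^*(y_i),\qquad -1\le y_i\le\sigma_0-1 .
$$

This problem has the form (1.1) and value −v\*, and the slopes of f\* lie in [0, 1].

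The interpolant of f\* at the slopes of a set of tangents is the conjugate of the maximum of those tangents. Hence each chord master for the dual is the Fenchel dual of a tangent master for (3.1). Its price vector solves that tangent master, and so is the point x found above. Step (2.3) then selects a slope of f at xᵢ. The two runs therefore correspond step by step, with opposite master values. □

## 4. Nonlinear Constraints: the λ-formulation

The classical problem of separable programming also has nonlinear constraints:

$$
\min\sum_i f_{0i}(x_i)\quad\text{s.t.}\quad\sum_i f_{ki}(x_i)\le0\ \ (k=1,\dots,m),\quad Ax=b,\quad\ell\le x\le u. \tag{4.1}
$$

Assume that every f_{ki} satisfies (A), and define S_{ki} by (2.1). Assume also the following.

(C) There is a feasible point x⁰ at which each of the m constraint sums is at most −γ < 0, and each initial grid Rᵢ contains ℓᵢ, xᵢ⁰ and uᵢ.

Let v\* be the optimal value of (4.1), and put $\Lambda=(\sum_i f_{0i}(x_i^0)-v^*)/\gamma$.

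The master replaces xᵢ and each f_{ki}(xᵢ) by the sums of λ_{ip}p and λ_{ip}f_{ki}(p) over p ∈ Rᵢ. The weights are nonnegative and sum to 1 for each i. By convexity, its solution gives a feasible point of (4.1) whose objective value is at most the master value.

Let π₁, …, π_m ≥ 0 and ρ be any optimal multipliers, and put π₀ = 1. Grid refinement [18] adds to each Rᵢ a minimizer of

$$
\psi_i(\xi)=\sum_{k=0}^m\pi_kf_{ki}(\xi)-(A^T\rho)_i\,\xi .
$$

Section 2 does not apply here, because the nonlinear part of ψᵢ changes from one iteration to the next. We instead follow one quantity for each function f_{ki}.

**Theorem 4.1.** Under (A) and (C), the number of iterations of grid refinement whose master value exceeds v\* + ε is at most

$$
6\sum_{k=0}^m\sum_{i=1}^n\log\big(1+n(1+\Lambda)S_{ki}/\varepsilon\big).
$$

Affine functions contribute nothing to this sum.

**Proof.** By LP duality, the master value is

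$$
v=\rho^Tb+\sum_i\min_{p\in R_i}\psi_i(p).
$$

Substituting p = xᵢ⁰ and using v ≥ v\* gives π₁ + ⋯ + π_m ≤ Λ.

Fix an optimal solution x\* of (4.1). It satisfies ρᵀb + Σψᵢ(xᵢ\*) ≤ v\*. So if v > v\* + ε, then for some i,

$$
\psi_i(x_i^*)\le\min_{p\in R_i}\psi_i(p)-\varepsilon/n. \tag{4.2}
$$

Charge the iteration to this i, and put η = ε/(n(1 + Λ)).

Fix i, write ψ for ψᵢ, and translate so that xᵢ\* = 0. We count the charged iterations whose new breakpoint p is nonnegative. The others are counted symmetrically.

Let q be the least nonnegative point of the current grid. It never increases during the run. At a charged iteration, (4.2) shows that 0 is not a grid point and that ψ(q) − ψ(0) ≥ ε/n. Convexity then gives p < q. Derivatives below are left derivatives, so ψ′(p) ≤ 0.

*Case 1: p < q/2.* We have ψ′(q) − ψ′(p) ≥ ε/(nq). The left side is at most (1 + Λ)S/(uᵢ − ℓᵢ), where S = max_k S_{ki}. Thus q ≥ (uᵢ − ℓᵢ)η/S.

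Each such iteration at least halves q. So this case cannot occur if S < η, and otherwise it occurs at most 1 + log(S/η) times. In either event the count is at most 2 log(1 + S/η).

*Case 2: p ≥ q/2.* For ξ > 0 define

$$
\omega_k(\xi)=\xi f_{ki}'(\xi)-f_{ki}(\xi)+f_{ki}(0),
$$

and put ω_k(0) = 0. By convexity, ω_k is nondecreasing with values in [0, S_{ki}]. Moreover,

$$
W(\xi):=\sum_k\pi_k\omega_k(\xi)=\xi\psi'(\xi)-\psi(\xi)+\psi(0).
$$

Let d₀ = ψ(0) − ψ(p) ≥ 0 and d₁ = ψ(q) − ψ(0) ≥ ε/n. Then W(p) ≤ d₀. Also ψ′(q) ≥ (d₀ + d₁)/(q − p) ≥ 2(d₀ + d₁)/q, so

$$
W(q)\ge2d_0+d_1\ge2W(p)+\varepsilon/n .
$$

Since π₀ + ⋯ + π_m ≤ 1 + Λ, some k satisfies ω_k(q) − 2ω_k(p) ≥ η. For this k, the iteration at least halves ω_k(q) + η. That quantity never increases and stays in [η, η + S_{ki}], so it is halved at most log(1 + S_{ki}/η) times.

The two cases together account for at most 3 Σ_k log(1 + S_{ki}/η) iterations. Doubling for the other side and summing over i completes the proof. □

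## 5. The Conic Case

We now allow terms in two variables, provided that they are positively homogeneous. Consider

$$
\min\ c^Tx\qquad\text{s.t.}\quad x\in Q,\qquad N_i(w_i(x))\le h_i(x)\quad(i=1,\dots,n). \tag{5.1}
$$

Here Q is a polytope, wᵢ and hᵢ are affine maps into ℝ² and ℝ, and each Nᵢ : ℝ² → ℝ is convex and positively homogeneous.

Every closed convex cone in ℝ³ with nonempty interior, other than ℝ³ itself, is the epigraph of such a function. To see this, choose coordinates in which (0, 0, 1) is an interior point. So (5.1) includes exponential and power cone constraints. It includes second-order cones of any dimension d + 1, each written as d − 1 three-dimensional cones [1]. It also includes a constraint f(ξ) ≤ h with f as in (A): take w = (ξ, 1), and let N be the supremum of the homogenized tangents of f.

Define the total violation and the scale of each constraint by

$$
V(x)=\sum_i\big(N_i(w_i(x))-h_i(x)\big)^+,\qquad S_i=a_i\sigma_i ,
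$$

where

$$
a_i=\max_{x\in Q}\|w_i(x)\|_\infty,\qquad\sigma_i=N_i(1,0)+N_i(-1,0)+N_i(0,1)+N_i(0,-1).
$$

A *cut* for constraint i is an inequality yᵀwᵢ(x) ≤ hᵢ(x), with y a subgradient of Nᵢ at some point. Start with one arbitrary cut for each i. The cuts *generated at* a point x use a subgradient at wᵢ(x) for every constraint i that x violates. Kelley's method minimizes cᵀx over Q and the cuts found so far, generates cuts at the solution, and repeats.

The next theorem does not require the points to be optimal for anything.

**Theorem 5.1.** Let x¹, …, xᵀ be points of Q, each satisfying the initial cuts and all cuts generated at its predecessors. If

$$
T>T_\varepsilon:=92\sum_{i=1}^n\log(1+S_i/\varepsilon),
$$

then some convex combination $\bar x$ of these points has $V(\bar x)\le\varepsilon$. One LP suffices to find it.

**Proof.** Let Pᵢ consist of the vectors (±1, 0) and (0, ±1), together with wᵢ(x¹), …, wᵢ(xᵀ). Define

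$$
\bar N_i(w)=\min\Big\{\sum_{p\in P_i}\lambda_pN_i(p):\ \sum_{p\in P_i}\lambda_pp=w,\ \lambda\ge0\Big\}\ \ge\ N_i(w).
$$

Minimizing $\sum_i(\bar N_i(w_i(x))-h_i(x))^+$ over the convex hull of the xᵗ is an LP. It suffices to show that its value is at most ε. Suppose that it is not.

By duality, $\bar N_i(w)$ is the maximum of yᵀw over the polygon

$$
Y_i=\{y:\ y^Tp\le N_i(p)\text{ for all }p\in P_i\}.
$$

This polygon contains all subgradients of Nᵢ, and its diameter in the 1-norm is at most σᵢ. The minimax theorem gives νᵢ ∈ [0, 1] and yᵢ ∈ Yᵢ such that

$$
\sum_i\nu_iv_{ti}>\varepsilon\quad\text{for every }t,\qquad\text{where }\ v_{ti}=y_i^Tw_i(x^t)-h_i(x^t). \tag{5.2}
$$

The initial cuts imply that v_{ti} ≤ Sᵢ, and that v_{ti} ≤ 0 if wᵢ(xᵗ) = 0.

Fix i and δ > 0, and consider the indices t with v_{ti} ≥ δ. At each of them constraint i is violated, because yᵢ ∈ Yᵢ. So a cut is generated there, with some subgradient gᵗ.

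Write wᵢ(xᵗ) as μₜ(±1, ξₜ) or μₜ(ξₜ, ±1), where 0 < μₜ ≤ aᵢ and |ξₜ| ≤ 1. This divides the indices into four classes. By symmetry we treat the class μₜ(1, ξₜ).

The function φ(ξ) = Nᵢ(1, ξ) − yᵢᵀ(1, ξ) is convex on [−1, 1] and nonnegative at each ξₜ. It is supported at ξₜ by the line τₜ(ξ) = (gᵗ − yᵢ)ᵀ(1, ξ), whose slope is at most σᵢ in absolute value. For r < t in the class, xᵗ satisfies the cut generated at xʳ, so

$$
\mu_t\tau_r(\xi_t)\le h_i(x^t)-y_i^Tw_i(x^t)\le-\delta .
$$

Hence (2.5) holds with θ = 1/2 and η = δ/aᵢ. By Lemma 2.1, the class has at most 4 + 2√2 log(1 + 2Sᵢ/δ) members.

Lemma 2.2 with K = 4 now gives Σₜ min(v_{ti}⁺, ε) ≤ 92ε log(1 + Sᵢ/ε). By (5.2), Σᵢ min(v_{ti}⁺, ε) ≥ ε for every t. Therefore T ≤ T_ε, a contradiction. □

**Corollary 5.2.** Let (5.1) be feasible, with optimal value v\*. After T > T_ε iterations of Kelley's method, one further LP gives a point $\bar x\in Q$ with $V(\bar x)\le\varepsilon$ and $c^T\bar x\le v^*$. If the nonlinear constraints have Lagrange multipliers bounded by Λ, then the T-th master value is at least v\* − Λε.

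**Proof.** The master values are nondecreasing and at most v\*, so $c^T\bar x\le c^Tx^T\le v^*$. The multipliers give $v^*\le c^T\bar x+\Lambda V(\bar x)$. □

Now suppose that some variables must be integer, so that the masters are mixed-integer LPs. This is the extended cutting-plane method [17].

**Corollary 5.3.** Suppose that the points of Q satisfying the integrality conditions are covered by L convex sets, none of which contains a point x ∈ Q with cᵀx ≤ v and V(x) ≤ ε. Then at most LT_ε of the mixed-integer masters have value at most v.

**Proof.** Otherwise more than T_ε of their solutions lie in one of the sets. Theorem 5.1 applied to this subsequence gives a point of that set with cᵀx ≤ v and V(x) ≤ ε. □

The leaves of any nonlinear branch-and-bound tree that proves the bound v with feasibility tolerance ε form such a cover. So the number of masters needed to prove that bound is at most about T_ε times the size of the smallest such tree, whatever disjunctions the tree uses.

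Theorem 5.1 does not extend to general convex functions of two variables. The following example adapts the known bad examples for Kelley's method [12, §3.3].

**Example.** For small ε > 0, minimize h subject to

$$
\max(0,\|\xi\|_2-1)\le h,\qquad \xi\in[-2,2]^2,\qquad -\varepsilon\le h\le2 .
$$

The optimal value is 0. Place ⌊2/√ε⌋ equally spaced points on the circle of radius 1 + ε, and take the initial tangent cut at one of them.

The cosine of the angle between two of these points is at most 1 − 2ε. Hence each point, with h = −ε, satisfies the cuts generated at all the others, and is an optimal master solution. The method may visit them all. Meanwhile its lower bound stays at −ε, and every convex combination of its iterates has violation at least ε. The example uses the freedom to choose among optimal solutions, which our upper bounds allow. □

## 6. Conclusions

For linearly constrained separable convex programs with Lipschitz terms on bounded intervals, column generation and cutting planes need at most a constant times Σ log(1 + Sᵢ/ε) linear programs, and some instances require this many. Neither smoothness, stabilization, nor any property of the constraint matrix is needed. Logarithmically many LPs per term also suffice for separable convex constraints with a strictly feasible start, and for bounded programs over three-dimensional cones.

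The proofs use the retention of all columns and cuts, and they count exact LP solutions rather than bit operations. We do not know which rules for discarding columns preserve the bounds, or whether the factor √n in Theorem 2.4(b) is necessary.
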